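\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PQ}{\mathrm{PQVI}}
\newcommand{\DL}{\mathrm{DLQL}}

\title{Target Updates in Linear Q-Learning:\\
One Small-Gain Proof for Periodic and Soft Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Target updates are a standard way to stabilize Q-learning with function
approximation. For deterministic linear Q-learning, Lee recently proved that long
target periods and small soft-target gains give exact convergence, under a
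step-size condition, whenever projected Q-value iteration has joint spectral
radius (JSR) below one. This paper gives a simpler proof. Apart from a transient,
the target error is a convolution of the past Bellman errors with a fixed kernel.
One summation by parts shows that the $\ell^1$ norm of this kernel is close to
one. The resulting inequality covers hard updates and both orderings of soft
updates at once, without a change of coordinates or a composite Lyapunov
function. It gives explicit thresholds and also applies to soft updates performed
every $m$ steps. Lee's remaining endpoint results are proved as well, and the
argument is self-contained.
\end{abstract}

\section{Introduction}

Many reinforcement-learning algorithms evaluate their Bellman targets at a second
parameter that lags behind the online one. Deep Q-learning refreshes this
parameter by periodic copying~\cite{mnih}, while actor-critic methods often move
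it a small fraction of the way toward the online parameter~\cite{ddpg,td3}.

Lee~\cite{lee} identified conditions under which these devices make deterministic
linear Q-learning (DLQL) converge at a constant step-size. The conditions involve
the joint spectral radius (JSR) of two matrix families, one for DLQL and one for
projected Q-value iteration (PQVI). Suppose that the frozen-target update is
stable and that the PQVI family has JSR below one. Then the hard-target method
$m$-DLQL has JSR below one for every large period $m$, and so do the soft-target
methods SDLQL1 and SDLQL2 for every small gain $\beta>0$. If the DLQL family has
JSR below one, the same conclusion holds for $m=1$, and for SDLQL1 with $\beta$
near one. In each case the iterates tend to the exact solution of the projected
Q-Bellman equation.

The contribution of this paper is a simpler proof of that result. The difficult
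regime is $\beta\downarrow0$. The JSR equals one at $\beta=0$, so continuity does
not decide stability there. Appendices B and C of~\cite{lee} treat this regime
once for each ordering. Each constructs a $\beta$-dependent slow coordinate that
reduces one coupling term to order $\beta^2$, introduces two norms, bounds three
cross terms, and balances the estimates in a weighted Lyapunov norm.

We use an input--output argument instead. The policy enters the error recursion
only through the PQVI mode, which contracts a suitable norm by a factor $\eta<1$.
The rest of the recursion is a time-invariant linear filter. The averaging weights
$\beta(1-\beta)^j$ have sum $1$ and total variation $2\beta$, and these two numbers
bound the gain of the filter. If $B$ is the matrix of one frozen-target step, the
resulting stability condition is
\[
\eta\Bigl(1+2\beta\sum_{i\ge1}\|B^{mi}\|\Bigr)<1 .
\]
It holds when $m$ is large and when $\beta$ is small. The two orderings differ by
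a delay of one step, which does not affect the estimate.

The analysis first writes the three methods as one recursion and proves this
condition sufficient (Proposition~\ref{prop:gain}). The hard-target and
soft-target theorems of~\cite{lee} then follow with their original hypotheses and
conclusions, including stability under arbitrary switching
(Theorems~\ref{thm:hard}, \ref{thm:small} and~\ref{thm:large}). For the limit of
the JSR as $m\to\infty$ and for gains near one, we keep Lee's short continuity
argument and include a proof of the continuity that it needs. Like the theorems
of~\cite{lee}, all statements here concern the deterministic recursion.

\section{Related Works}

The closest work is~\cite{lee}, to which the three theorems just named, the
target-update families and the period-map identity~\eqref{eq:hardmode} are due.
It builds on the switched-system description of the Bellman maximum
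in~\cite{leeswitch,leelim}. The sequel~\cite{leegeo} averages the hard-target
period maps with geometric weights and takes its fixed-period results
from~\cite{lee}. We know of no other proof of the soft-target theorems.

Other analyses address different settings. Lee and He study target-based policy
evaluation~\cite{leehe19} and tabular periodic Q-learning~\cite{leehe20}, and Wille
et al.~\cite{wille} optimize the tabular update schedule. Zhang et
al.~\cite{zhang} combine a slow target with projections and regularization, and
Chen et al.~\cite{chen} combine a target with truncation. For temporal-difference
learning with a frozen target, Fellows et al.~\cite{fellows} give an explicit
sufficient period and Asadi et al.~\cite{asadi} prove a contraction estimate.

Our tools are classical. Stability of a loop whose gains multiply to less than
one is the small-gain principle~\cite{zames,desoer}, and viewing an algorithm as
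such a loop is familiar from optimization~\cite{lessard}. The passage from
summable trajectories to exponential decay is a discrete form of Datko's
theorem~\cite{datko}. The contracting norm is that of Rota and Strang~\cite{rota}.
Continuity of the JSR is known from~\cite{heil}, and we derive it from the
Kronecker-power bounds of Protasov~\cite{protasov} and Blondel and
Nesterov~\cite{blondel}; see also~\cite{parrilo}. What this paper adds is the
common formulation of the three methods and the kernel estimate~\eqref{eq:kernel},
which makes the small-gain principle apply to all of them.

\section{Preliminaries and Linear-Approximation Setup}

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm and $\co$ for the convex hull. A
vector norm and its induced matrix norm share the same symbol. Zeroth powers and
empty products equal the identity.

\subsection{Switched Linear Systems and the Joint Spectral Radius}

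A finite family $\cH=\{A_1,\ldots,A_N\}$ of real square matrices defines the
switched linear system (SLS) $x_{k+1}=A_{\sigma_k}x_k$, in which the mode
$\sigma_k$ is arbitrary. For a word $\sigma$ of length $|\sigma|=k$, put
$A_\sigma=A_{\sigma_k}\cdots A_{\sigma_1}$. The JSR is
\[
\rho(\cH):=\lim_{k\to\infty}\max_{|\sigma|=k}\|A_\sigma\|_2^{1/k},
\]
and any other norm gives the same value. The first lemma converts a JSR bound into
a one-step bound. In particular, $\rho(\cH)<1$ implies uniform exponential
stability under arbitrary switching in $\co(\cH)$.

\begin{lemma}\label{lem:norm}
For every $\eta>\rho(\cH)$ there are a norm $\|\cdot\|$ and a constant $L\ge1$ such
that $\|x\|_2\le\|x\|\le L\|x\|_2$ for all $x$, and $\|A\|\le\eta$ for all
$A\in\co(\cH)$.
\end{lemma}
\begin{proof}
Take $\|x\|:=\sup_\sigma\eta^{-|\sigma|}\|A_\sigma x\|_2$, the empty word included.
The number $L:=\sup_\sigma\eta^{-|\sigma|}\|A_\sigma\|_2$ is finite because
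$\eta>\rho(\cH)$. Lengthening each word by one letter gives
$\|A_ix\|\le\eta\|x\|$, and this bound passes to convex combinations.
\end{proof}

The second lemma is needed only for the limits $m\to\infty$ and $\beta\to1$.

\begin{lemma}\label{lem:cont}
The JSR is a continuous function of $(A_1,\ldots,A_N)$.
\end{lemma}
\begin{proof}
A short argument is given in Appendix~\ref{app:cont}.
\end{proof}

\subsection{Discounted Markov Decision Processes with Linear Function Approximation}

Fix a Markov decision process with finitely many states $s$ and actions $a$, and
with discount factor $\gamma\in(0,1)$. The expected reward vector $R$, the
transition matrix $P$ and the feature matrix $\Phi$ have rows indexed by pairs
$(s,a)$. The diagonal matrix $D$ holds the sampling probabilities of these pairs.
For a parameter $\theta\in\R^n$, let $V_\theta(s):=\max_a(\Phi\theta)(s,a)$. Let
$\Theta$ be the finite set of deterministic policies, and define the matrix
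$\Pi^\pi$ by $(\Pi^\pi Q)(s)=Q(s,\pi(s))$.

As in~\cite{lee}, we assume throughout that $\Phi$ has full column rank and that
$D\succ0$, so that $\Phi^\top D\Phi\succ0$. For a step-size $\alpha>0$, put
\[
B:=I-\alpha\Phi^\top D\Phi,\qquad r:=\|B\|_2 .
\]
Since $B$ is symmetric, the following condition is equivalent to $r<1$.

\begin{assumption}\label{ass:step}
$0<\alpha<2/\lambda_{\max}(\Phi^\top D\Phi)$.
\end{assumption}

\section{PQVI and DLQL as the Endpoint Families}

The PQVI map and its modes are
\[
T(\theta):=(\Phi^\top D\Phi)^{-1}\Phi^\top D(R+\gamma PV_\theta),
\qquad
A_\pi^{\PQ}:=\gamma(\Phi^\top D\Phi)^{-1}\Phi^\top DP\Pi^\pi\Phi .
\]
We set $\cA^{\PQ}:=\{A_\pi^{\PQ}:\pi\in\Theta\}$. The projected Q-Bellman equation
is $\theta=T(\theta)$. The next lemma, a form of the linearization
in~\cite{leeswitch,leelim}, connects the nonlinear map to its modes.

\begin{lemma}\label{lem:lin}
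For all $\theta,\theta'$ there is $A\in\co(\cA^{\PQ})$ with
$T(\theta)-T(\theta')=A(\theta-\theta')$.
\end{lemma}
\begin{proof}
Let $Q=\Phi(\theta-\theta')$. For each $s$, the number $V_\theta(s)-V_{\theta'}(s)$
lies between $\min_aQ(s,a)$ and $\max_aQ(s,a)$. Thus $V_\theta-V_{\theta'}$ lies in
a box whose vertices have the form $\Pi^\pi Q$, and it is a convex combination of
them. Now multiply by $\gamma(\Phi^\top D\Phi)^{-1}\Phi^\top DP$.
\end{proof}

One online step with target $\bar\theta$ is
\begin{equation}\label{eq:online}
\theta\ \mapsto\ \theta+\alpha\Phi^\top D(R+\gamma PV_{\bar\theta}-\Phi\theta)
=B\theta+(I-B)T(\bar\theta).
\end{equation}
DLQL takes $\bar\theta=\theta$ at every step, so its family is
$\cA^{\DL}:=\{B+(I-B)A_\pi^{\PQ}:\pi\in\Theta\}$.

\section{Target Updates and Their Small-Gain Certificate}

\subsection{SLS Representation}

Fix a period $m\ge1$, a gain $\beta\in[0,1]$ and a delay $\delta\in\{0,1\}$, and
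write $M:=B^m$. In period $k$ we apply~\eqref{eq:online} $m$ times with the target
frozen, and we move the target once:
\begin{equation}\label{eq:alg}
\theta_{k+1}=M\theta_k+(I-M)T(\bar\theta_k),
\qquad
\bar\theta_{k+1}=(1-\beta)\bar\theta_k+\beta\theta_{k+1-\delta}.
\end{equation}
The three methods of~\cite{lee} are the cases
\[
m\text{-DLQL: }\beta=1,\ \delta=0;\qquad
\text{SDLQL1: }m=1,\ \delta=0;\qquad
\text{SDLQL2: }m=1,\ \delta=1 .
\]
By Lemma~\ref{lem:lin}, the difference $(x_k,y_k)$ of two runs of~\eqref{eq:alg}
satisfies
\begin{equation}\label{eq:sls}
x_{k+1}=Mx_k+(I-M)A_ky_k,
\qquad
y_{k+1}=(1-\beta)y_k+\beta x_{k+1-\delta},
\end{equation}
with $A_k\in\co(\cA^{\PQ})$. For $\delta=0$ and $\delta=1$ respectively, one step
of~\eqref{eq:sls} with $A_k=A$ has the matrix
\[
\begin{bmatrix}M&(I-M)A\\ \beta M&(1-\beta)I+\beta(I-M)A\end{bmatrix},
\qquad
\begin{bmatrix}M&(I-M)A\\ \beta I&(1-\beta)I\end{bmatrix}.
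\]
Let $\cH^\delta_{m,\beta}$ be the family obtained as $A$ ranges over $\cA^{\PQ}$.
The following lemma reduces exact convergence to a JSR bound for this family.

\begin{lemma}\label{lem:conv}
Let $\beta>0$ and $\rho(\cH^\delta_{m,\beta})<\tau<1$. Then $T$ has a unique fixed
point $\theta^\star$, and there is a constant $L_\tau$ such that every run
of~\eqref{eq:alg} satisfies
\[
\|(\theta_k-\theta^\star,\bar\theta_k-\theta^\star)\|_2
\le L_\tau\tau^k\|(\theta_0-\theta^\star,\bar\theta_0-\theta^\star)\|_2 .
\]
The online iterates inside the periods also converge to $\theta^\star$.
\end{lemma}
\begin{proof}
The step matrices are affine in $A$, so those occurring in~\eqref{eq:sls} lie in
$\co(\cH^\delta_{m,\beta})$. By Lemma~\ref{lem:norm}, one period of~\eqref{eq:alg}
is a $\tau$-contraction in some norm on $\R^{2n}$. It therefore has a unique fixed
point, which attracts every run at the stated rate.

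The matrix $I-M$ is invertible. Otherwise a left null vector $v^\top$ would give
every mode the left eigenvector $(v^\top,0)$ with eigenvalue one. Since $\beta>0$,
the fixed points of~\eqref{eq:alg} are thus exactly the pairs $(\theta,\theta)$
with $T(\theta)=\theta$. Finally, the iterates inside period $k$ are
$B^i\theta_k+(I-B^i)T(\bar\theta_k)$ for $0\le i<m$, and these tend to
$\theta^\star$.
\end{proof}

\subsection{The Small-Gain Estimate}

We now prove the estimate on which the paper rests.

\begin{proposition}\label{prop:gain}
Let $\|\cdot\|$ be a norm on $\R^n$ with $\|A\|\le\eta$ for all $A\in\cA^{\PQ}$.
Let $0<\beta\le1$, and suppose that $S:=\sum_{i\ge1}\|M^i\|$ is finite and
\[
\kappa:=\eta(1+2\beta S)<1 .
\]
Then $\rho(\cH^\delta_{m,\beta})<1$ for both $\delta=0$ and $\delta=1$.
\end{proposition}
\begin{proof}
Take any trajectory of~\eqref{eq:sls}. For $k\ge0$ put $u_k:=A_ky_k$ and
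$w_k:=\beta(1-\beta)^k$, and let both vanish for $k<0$. Solving the two recursions
gives
\begin{equation}\label{eq:solve}
x_k=M^kx_0+\sum_{i\ge0}(M^i-M^{i+1})u_{k-1-i},
\qquad
y_k=(1-\beta)^ky_0+\sum_{j=0}^{k-1}w_jx_{k-\delta-j}.
\end{equation}
Substituting the first formula into the second yields
\begin{equation}\label{eq:loop}
y_k=f_k+\sum_{j\ge0}K_ju_{k-1-\delta-j},
\qquad
f_k:=(1-\beta)^ky_0+\sum_{j=0}^{k-1}w_jM^{k-\delta-j}x_0,
\end{equation}
where, by summation by parts,
\[
K_j:=\sum_{i\ge0}w_{j-i}(M^i-M^{i+1})
=w_jI+\sum_{i\ge1}(w_{j-i}-w_{j-i+1})M^i .
\]
The sequence $w$ has sum $1$. It jumps from $0$ to $\beta$ and then decreases to
$0$, so its total variation is $2\beta$. Hence
\begin{equation}\label{eq:kernel}
\sum_{j\ge0}\|K_j\|\le1+2\beta S .
\end{equation}

Let $e_k:=\|x_k\|+\|y_k\|$ and $F:=(\beta^{-1}+S)e_0$. Then
$\sum_k\|f_k\|\le\beta^{-1}\|y_0\|+(1+S)\|x_0\|\le F$. Since
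$\|u_k\|\le\eta\|y_k\|$, summing~\eqref{eq:loop} gives, for every $N$,
\[
\sum_{k=0}^N\|y_k\|\le F+\kappa\sum_{k=0}^N\|y_k\| .
\]
Thus $\sum_k\|y_k\|\le F/(1-\kappa)$. The first formula in~\eqref{eq:solve} gives
$\sum_k\|x_k\|\le F+(1+2S)\sum_k\|y_k\|$. Together,
\[
\sum_{k\ge0}e_k\le Ce_0,\qquad C:=\frac{(3+2S)(\beta^{-1}+S)}{1-\kappa}.
\]

Every tail of a trajectory is again a trajectory, so $t_k:=\sum_{j\ge k}e_j$
satisfies $t_k\le Ce_k$. Therefore $t_{k+1}=t_k-e_k\le(1-1/C)t_k$, and
\[
e_k\le t_k\le C(1-1/C)^ke_0 .
\]
The constant $C$ depends on neither the initial state nor the switching sequence,
so $\rho(\cH^\delta_{m,\beta})\le1-1/C$.
\end{proof}

To apply the proposition, suppose that Assumption~\ref{ass:step} holds and that
$\rho(\cA^{\PQ})<1$. Choose $\eta\in(\rho(\cA^{\PQ}),1)$, and take the norm and the
constant $L$ from Lemma~\ref{lem:norm}. Then $\|B^j\|\le Lr^j$, so
$S\le Lr^m/(1-r^m)$. For all $m\ge1$, $\beta\in(0,1]$ and $\delta\in\{0,1\}$ we
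obtain
\begin{equation}\label{eq:criterion}
\frac{\beta r^m}{1-r^m}<c:=\frac{1-\eta}{2\eta L}
\qquad\Longrightarrow\qquad
\rho(\cH^\delta_{m,\beta})<1 .
\end{equation}
The next two sections specialize this criterion to $\beta=1$ and to $m=1$. It also
covers soft updates applied once every $m$ steps, the target schedule used
in~\cite{td3}.

\section{\texorpdfstring{$m$}{m}-DLQL: Periodic Hard Targets as the Unit-Gain Case}

Let $\beta=1$ and $\delta=0$. Each mode of $\cH^0_{m,1}$ maps $\R^{2n}$ into the
diagonal $\{(x,x)\}$ and acts on that diagonal as
\begin{equation}\label{eq:hardmode}
A^{\DL}_{\pi,m}:=B^m+(I-B^m)A_\pi^{\PQ}.
\end{equation}
These matrices form the target-boundary family $\cA^{\DL}_m$ of~\cite{lee}. Every
trajectory is on the diagonal after one step, and one step does not affect an
exponential growth rate. Hence, for every $\alpha>0$,
\begin{equation}\label{eq:diag}
\rho(\cH^0_{m,1})=\rho(\cA^{\DL}_m),\qquad \cA^{\DL}_1=\cA^{\DL}.
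\end{equation}
Parts (i) and (ii) below combine to give the four endpoint regimes
of~\cite[Section~6]{lee}.

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:step}, $\rho(\cA^{\DL}_m)\to\rho(\cA^{\PQ})$ as
$m\to\infty$, and there are integers $m_0,m_1\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] If $\rho(\cA^{\DL})<1$ (respectively $>1$), then
$\rho(\cA^{\DL}_m)<1$ (respectively $>1$) for $1\le m\le m_0$.
\item[(ii)] If $\rho(\cA^{\PQ})<1$ (respectively $>1$), then
$\rho(\cA^{\DL}_m)<1$ (respectively $>1$) for $m\ge m_1$. In the stable case, every
$m$ with $r^m<c/(1+c)$ qualifies.
\end{enumerate}
The same inequalities hold for the per-step rate $\rho(\cA^{\DL}_m)^{1/m}$.
Whenever $\rho(\cA^{\DL}_m)<1$, $m$-DLQL converges from every initialization to the
unique projected Q-Bellman solution.
\end{theorem}
\begin{proof}
By~\eqref{eq:diag}, part (i) holds with $m_0=1$, which is also the choice made
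in~\cite{lee}. The stable case of (ii) is~\eqref{eq:criterion} with $\beta=1$.
Since $B^m\to0$, the modes~\eqref{eq:hardmode} tend to $A_\pi^{\PQ}$.
Lemma~\ref{lem:cont} then gives the limit, and with it the unstable case of (ii).
Taking $m$th roots preserves comparison with one. Convergence follows
from~\eqref{eq:diag} and Lemma~\ref{lem:conv}.
\end{proof}

\section{SDLQL1 and SDLQL2: Soft Target Averaging as the Unit-Period Case}

Let $m=1$. Since $(I-B)A_\pi^{\PQ}=\alpha\gamma\Phi^\top DP\Pi^\pi\Phi$, the
augmented families of~\cite{lee} are exactly
\[
\cA^{\mathrm{SDLQL1}}=\cH^0_{1,\beta},\qquad
\cA^{\mathrm{SDLQL2}}=\cH^1_{1,\beta}.
\]
The next theorem contains both slow-target theorems
of~\cite[Sections~7 and~8]{lee}.

\begin{theorem}\label{thm:small}
Let Assumption~\ref{ass:step} hold, let $\rho(\cA^{\PQ})<1$, and put
$\beta_0:=\min\{1,c(1-r)\}>0$. For $0<\beta\le\beta_0$,
\[
\rho(\cA^{\mathrm{SDLQL1}})<1\qquad\text{and}\qquad\rho(\cA^{\mathrm{SDLQL2}})<1 .
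\]
For these gains, both error systems are uniformly exponentially stable under
arbitrary switching, and both methods converge from every initialization to the
unique projected Q-Bellman solution. At $\beta=0$ both JSRs equal one.
\end{theorem}
\begin{proof}
For $0<\beta\le\beta_0$ we have $\beta r/(1-r)\le cr<c$. Now
apply~\eqref{eq:criterion} and Lemmas~\ref{lem:norm} and~\ref{lem:conv}. If
$\beta=0$, then $y_k=y_0$ in~\eqref{eq:sls}. Since $r<1$, the norm $\|x_k\|_2$ stays
below a fixed multiple of $\|(x_0,y_0)\|_2$. All products of modes therefore have
norm between $1$ and a constant, so the JSR is one.
\end{proof}

The last theorem concerns the opposite end of the gain range. It does not use
Assumption~\ref{ass:step}.

\begin{theorem}\label{thm:large}
If $\rho(\cA^{\DL})<1$, there is $\beta_1\in(0,1)$ such that
$\rho(\cA^{\mathrm{SDLQL1}})<1$ for $\beta_1\le\beta\le1$. For these gains, the
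SDLQL1 error system is uniformly exponentially stable under arbitrary switching,
and SDLQL1 converges from every initialization to the unique projected Q-Bellman
solution.
\end{theorem}
\begin{proof}
The function $\beta\mapsto\rho(\cH^0_{1,\beta})$ is continuous by
Lemma~\ref{lem:cont}. By~\eqref{eq:diag}, its value at $\beta=1$ is
$\rho(\cA^{\DL})<1$. Lemmas~\ref{lem:norm} and~\ref{lem:conv} give the remaining
claims.
\end{proof}

\section{Conclusion}

Hard and soft target updates both place a time-invariant filter in feedback with
the PQVI modes. The gain of that filter is at most
$1+2\beta\sum_{i\ge1}\|B^{mi}\|$. A long period makes the sum small, and a slow
target makes its coefficient small. In either case the PQVI contraction survives
the filter. This one estimate replaces the two fast--slow constructions
of~\cite{lee} and gives a joint condition on the period and the gain.

\appendix
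\section{Argument for Lemma~\ref{lem:cont}}\label{app:cont}

For an even integer $q\ge2$, let $Z:=\sum_{i=1}^NA_i^{\otimes q}$, where $\otimes$
is the Kronecker product. Then $Z^k=\sum_{|\sigma|=k}A_\sigma^{\otimes q}$. For
Euclidean unit vectors $u$ and $v$,
\[
\|Z^k\|_2\ge(u^{\otimes q})^\top Z^kv^{\otimes q}
=\sum_{|\sigma|=k}(u^\top A_\sigma v)^q ,
\]
and every term on the right is nonnegative. Keeping one term and maximizing over
$u$, $v$ and $\sigma$ gives the first inequality below. The triangle inequality
gives the second:
\[
\max_{|\sigma|=k}\|A_\sigma\|_2^q\le\|Z^k\|_2
\le N^k\max_{|\sigma|=k}\|A_\sigma\|_2^q .
\]
Let $s_q$ be the $q$th root of the ordinary spectral radius of $Z$. Taking $kq$th
roots and using Gelfand's formula, we get
$\rho(\cH)\le s_q\le N^{1/q}\rho(\cH)$. Hence
\[
0\le s_q-\rho(\cH)\le(N^{1/q}-1)\max_i\|A_i\|_2 .
\]
Each $s_q$ is continuous in $(A_1,\ldots,A_N)$, because the eigenvalues of a matrix
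depend continuously on its entries. The JSR is thus a locally uniform limit of
continuous functions, and so it is continuous. \qed

\end{document}
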